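# ITERATIVE METHODS FOR LINEAR INTEGRAL EQUATIONS OF THE FIRST KIND: EQUICONVERGENCE, AND THE FAILURE OF CONJUGATE GRADIENTS IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successive approximations, steepest descent and conjugate gradients are compared in modes of convergence other than the mean. For every bounded operator on $L_2$ and all data admitting a least squares solution, the three methods converge to the solution of minimal norm on the same set of points, up to a null set. For continuous kernels, steepest descent and conjugate gradients restarted at fixed intervals converge uniformly exactly when successive approximations do.

Without restarts this is false. For every continuous kernel whose singular values are $k^{-\nu+o(1)}$ and whose adjoint has uniformly dense range, the conjugate gradient iterates are unbounded in the maximum norm for a generic continuous solution. For periodic convolutions in $d$ variables with symbol of modulus $|k|^{-\nu}$, they converge in $L_p$, $2<p\le\infty$, for all solutions of Hölder–Zygmund exponent $a$ if and only if $a\ge d(1/2-1/p)$. Below this threshold no stopping rule makes the method a regularization in $L_p$. When $a$ and $\nu$ exceed the threshold, no stopping rule attains the order of accuracy of successive approximations.

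## 1. Introduction.

Kammerer and Nashed [13] gave a parallel treatment of three methods for the best approximate solution of an integral equation $Tx=y$: successive approximations (including a continuous form of Cimmino's method), steepest descent, and conjugate gradients. Their theorems concern convergence in the mean. They also considered continuous solutions, and for equations of the second kind they derived a uniformly convergent sequence from the iterates. They gave no counterpart for equations of the first kind.

The theory in the mean is now well developed. Nemirovskii [16] proved that conjugate gradients, stopped by the discrepancy principle, have optimal order of accuracy. Recent work [11], [12] bounds their prediction error by that of the gradient flow. These results suggest that the three methods give approximations of the same quality and differ only in speed. We determine how far this is true for the *values* of the approximations.

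Almost everywhere it is true for every bounded operator (Theorem 3.1). In the maximum norm it is true of steepest descent and restarted conjugate gradients, for every continuous kernel (Theorem 3.2).

For conjugate gradients themselves it is false, and no special kernel is needed to show this. Suppose that the singular values are $k^{-\nu+o(1)}$ and that the range of $T^*$, which contains all the iterates, is a dense set of continuous functions. Theorem 4.1 shows that the iterates are then unbounded in the maximum norm for a residual set of continuous solutions, even though the data are exact.

For model convolution equations we determine the size of the defect. In $L_p$ the method loses $d(1/2-1/p)$ derivatives, and for an explicit solution it does so along the whole sequence of iterates (Theorem 5.1). A choice of stopping index therefore cannot remove the loss (Theorem 5.2). For the Volterra equation $\int_0^s x(t)\,dt=y(s)$, the critical Hölder exponent for uniform convergence is $1/2$.

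All iterations start from zero and are carried out in exact arithmetic.

## 2. Residual Polynomials and the Path of a Gradient Method.

Let $\Omega$ be a compact interval, cube or torus, with Lebesgue measure normalized to one. Let $T$ be a bounded linear operator from the real space $L_2(\Omega)$ into a Hilbert space $Y$. Put $A=T^*T$, and let $Q$ be the orthogonal projection onto the closure of the range $\mathcal R(T)$. Unmarked norms are Hilbert space norms. The letters $c,C$ denote positive constants.

Let $\mu$ be the spectral measure of $TT^*$ at $Qy$. If $y$ is in the domain $\mathcal D(T^\dagger)$ of the generalized inverse, we write $x^\dagger=T^\dagger y$ and let $\xi$ be the spectral measure of $A$ at $x^\dagger$. Then $d\mu=\lambda\,d\xi$ and $\xi(\{0\})=0$.

The successive approximations are
$$z_{n+1}=z_n+\alpha T^*(y-Tz_n),\qquad 0<\alpha<2/\|T\|^2 .$$
Cimmino's method, for a square integrable kernel of rank greater than one, is a special case [13, Section 4].

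The conjugate gradient iterate $x_n$ minimizes $\|Tx-y\|$ over the span of $A^jT^*y$, $0\le j<n$. We recall some standard facts [9]. One has
$$Qy-Tx_n=R_n(TT^*)Qy ,$$
and $x^\dagger-x_n=R_n(A)x^\dagger$ if $y\in\mathcal D(T^\dagger)$. Here $R_n$ minimizes $\int R^2d\mu$ among polynomials of degree at most $n$ with $R(0)=1$. If $f_n$ denotes the minimum, then
$$\int R_nP\,d\mu=P(0)f_n\qquad(\deg P\le n).\tag{2.1}$$
The method terminates exactly when $\mu$ has finite support. Until then the $R_n$ are the orthogonal polynomials of $\lambda\,d\mu$. Their zeros are simple, lie in $(0,\|A\|]$, and interlace.

Restarting after every $\ell$ steps gives the *$\ell$-step steepest descent method*; $\ell=1$ is ordinary steepest descent. We number all its iterates consecutively. Its residual polynomial $R_n$ is the product of the polynomials of the individual cycles, and again $f_n=\int R_n^2d\mu$.

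**Definition 2.1.** For either method put $\tau_n=-R_n'(0)$. These numbers increase strictly, and $\tau_n\ge n/\|A\|$. Let $x(\tau)$, $R_\tau$ and $F(\tau)$ be the piecewise linear interpolants of $x_n$, $R_n$ and $f_n$ at the nodes $\tau_n$, continued as constants after termination. We call $x(\tau)$ the *path* of the method.

**Proposition 2.1.** *Statements (a) and (b) hold with or without restarts.*

*(a) $R_\tau(\lambda)=\prod_i(1-\lambda/\theta_i)$, where $\theta_i>0$ and $\sum 1/\theta_i\le\tau$, with equality before termination. Consequently*
$$1-\tau\lambda\le R_\tau(\lambda)\le1\quad(0\le\lambda\le1/\tau),\qquad |R_\tau(\zeta)|\le e^{\tau|\zeta|}\quad(\zeta\in\mathbb C).\tag{2.2}$$

*(b) $\int R_\tau^2\,d\mu\le F(\tau)$. If $y\in\mathcal D(T^\dagger)$, then*
$$\int_0^\infty\tau\|x'(\tau)\|^2d\tau\le\int_0^\infty F(\tau)\,d\tau\le\tfrac12\|x^\dagger\|^2 .\tag{2.3}$$

*(c) Without restarts, the zeros of $R_\tau$ are simple, $\int R_\tau\, q\,\lambda\,d\mu=0$ whenever $\deg q\le\deg R_\tau-2$, and*
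$$F(\tau)\le\int e^{-\tau\lambda}d\mu .\tag{2.4}$$

*Proof.* Suppose first that there are no restarts, and let $\tau_n<\tau\le\tau_{n+1}$. By interlacing, $R_\tau$ has sign $(-1)^i$ at the $i$-th zero of $R_n$. It equals $1$ at the origin and has sign $(-1)^{n+1}$ at $+\infty$. It therefore has $n+1$ simple positive zeros. Since $R_\tau'(0)=-\tau$, this gives (a), and (a) is preserved under products.

From (2.1),
$$\int R_\tau P\,d\mu=P(0)F(\tau)\qquad(\deg P\le n).\tag{2.5}$$
This contains the orthogonality in (c). Let $\theta$ be the least zero of $R_\tau$ and take $P=R_\tau/(1-\lambda/\theta)$. Then $R_\tau P\le0$ for $\lambda\ge\theta$, and $R_\tau P\le R_\tau\le e^{-\tau\lambda}$ for $0\le\lambda<\theta$. This proves (2.4).

The first assertion of (b) follows from convexity. On $(\tau_n,\tau_{n+1})$ we have $\partial_\tau R_\tau=-\lambda S$, where $\deg S\le n$ and $S(0)=1$. Put $E(\tau)=\|x(\tau)-x^\dagger\|^2$. By (2.5),
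$$E'=-2\int R_\tau S\,d\mu=-2F .$$
The path is affine on this interval, so $E''=2\|x'\|^2$ and $F'=-\|x'\|^2$. With restarts the same two identities hold: apply the argument to the error at the beginning of each cycle. Since $E$ and $F$ are continuous, for every $b>0$,
$$\int_0^b\tau\|x'\|^2d\tau+bF(b)=\int_0^bF\,d\tau=\tfrac12\bigl(E(0)-E(b)\bigr).$$
This gives (2.3). ∎

## 3. Equiconvergence of Successive Approximations, Steepest Descent and Conjugate Gradients.

Throughout this section $y\in\mathcal D(T^\dagger)$. We compare each method with the gradient flow
$$u(\tau)=(I-e^{-\tau A})x^\dagger,\qquad\text{for which}\qquad \int_0^\infty\tau\|u'(\tau)\|^2d\tau=\tfrac14\|x^\dagger\|^2 .\tag{3.1}$$
We define $u(\tau)(t)$ by the exponential series, which for almost every $t\in\Omega$ converges for all $\tau$. We shall use the inequality
$$0\le e^{-\sum v_i}-\prod(1-v_i)\le e^{-\sum v_i}\sum v_i^2\qquad(0\le v_i\le\tfrac12),\tag{3.2}$$
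which follows from $-v-v^2\le\log(1-v)\le-v$.

**Theorem 3.1.** *Let $T$ be bounded and $y\in\mathcal D(T^\dagger)$. The path of the conjugate gradient method, and that of each $\ell$-step steepest descent method, satisfies*
$$\Bigl\|\sup_{\tau>0}|x(\tau)-u(\tau)|\Bigr\|\le\sqrt2\,\|x^\dagger\| ,$$
*and $x(\tau)-u(\tau)\to0$ almost everywhere as $\tau\to\infty$. The sets on which these methods and the successive approximations converge to $x^\dagger$ coincide up to null sets.*

*Proof.* Put $w=x-u=(e^{-\tau A}-R_\tau(A))x^\dagger$. Splitting the spectrum at $1/\tau$ and using Proposition 2.1, we get
$$\|w(\tau)\|^2\le\int_{\lambda\le1/\tau}\tau^2\lambda^2d\xi+2\tau F(\tau)+2\int_{\lambda>1/\tau}\tau\lambda e^{-2\tau\lambda}d\xi .$$
By (2.3) and (3.1),
$$\int_0^\infty\|w\|^2\frac{d\tau}{\tau}\le\Bigl(\frac32+e^{-2}\Bigr)\|x^\dagger\|^2,\qquad \int_0^\infty\tau\|w'\|^2d\tau\le\Bigl(\frac1{\sqrt2}+\frac12\Bigr)^2\|x^\dagger\|^2 .$$
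Thus for almost every $t$ the function $g(v)=w(e^v)(t)$ belongs to $H^1(\mathbb R)$. It vanishes at infinity and satisfies $\sup|g|^2\le\|g\|_{L_2(\mathbb R)}\|g'\|_{L_2(\mathbb R)}$. Integrating in $t$ and applying Schwarz's inequality gives the maximal estimate. The path converges at a point exactly when its vertices do. Hence, outside a null set, $x_n(t)\to x^\dagger(t)$ if and only if $u(\tau)(t)\to x^\dagger(t)$.

Next, $z_n-u(n\alpha)=g_n(A)x^\dagger$, where $g_n(\lambda)=e^{-n\alpha\lambda}-(1-\alpha\lambda)^n$. By (3.2),
$$|g_n(\lambda)|\le n\alpha^2\lambda^2e^{-n\alpha\lambda}\qquad(\alpha\lambda\le\tfrac12),\tag{3.3}$$
and on the rest of the spectrum $g_n$ tends to zero uniformly at a geometric rate. So $\sum_n g_n^2$ is bounded on the spectrum, and $z_n-u(n\alpha)\to0$ almost everywhere. Finally, for $n\alpha\le\tau\le(n+1)\alpha$,
$$|u(\tau)-u(n\alpha)|^2\le\alpha\int_{n\alpha}^\infty|u'|^2\longrightarrow0\quad\text{almost everywhere.}\qquad∎$$

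**Corollary 3.1.** *If $\int[\log\log(3+1/\lambda)]^2d\xi<\infty$, all these methods converge to $x^\dagger$ almost everywhere.*

*Proof.* Let $s_j$ be the spectral projection of $x^\dagger$ on $(2^{-j},\infty)$. By the Rademacher–Menshov theorem [14], an orthogonal series $\sum v_j$ converges almost everywhere if $\sum\|v_j\|^2\log^2(j+2)<\infty$. Hence $s_j\to x^\dagger$ almost everywhere. The spectral theorem gives $\sum_j\|u(2^j)-s_j\|^2\le C\|x^\dagger\|^2$. The squared oscillation of $u$ on $[2^j,2^{j+1}]$ is at most $\int_{2^j}^\infty\tau|u'|^2d\tau$, which tends to zero almost everywhere. Thus $u(\tau)\to x^\dagger$ almost everywhere, and Theorem 3.1 applies. ∎

For uniform convergence we need a property peculiar to the restarted methods. The monotonicity in its proof is due to Akaike [1] and Forsythe [6].

**Proposition 3.1.** *If the $\ell$-step steepest descent method does not terminate, there is $\theta_*>0$, depending on $T$, $y$ and $\ell$, such that all zeros of all $R_\tau$ are at least $\theta_*$.*

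*Proof.* Let $\rho_k$ be the probability measure proportional to $\lambda R_{k\ell}^2\,d\mu$. Let $p_k$ be its monic orthogonal polynomial of degree $\ell$, and put $L_k=\int p_k^2d\rho_k>0$. Then $d\rho_{k+1}=p_k^2d\rho_k/L_k$, so
$$L_k=\int p_kp_{k+1}\,d\rho_k\le\Bigl(\int p_k^2p_{k+1}^2\,d\rho_k\Bigr)^{1/2}=(L_kL_{k+1})^{1/2}.$$
Hence $L_k\ge L_0$. If $p_k=(\lambda-\theta)q$, orthogonality gives $\int\lambda q^2d\rho_k=\theta\int q^2d\rho_k$. Therefore
$$L_0\le L_k=\int\lambda(\lambda-\theta)q^2d\rho_k\le\|A\|\,\theta\int q^2d\rho_k\le\|A\|^{2\ell-1}\theta .$$
Take $\theta_*=L_0\|A\|^{1-2\ell}$. By interlacing, the intermediate polynomials of each cycle are positive on $[0,\theta_*)$, and so are their convex combinations. ∎

**Theorem 3.2.** *Let $X$ be a Banach space continuously embedded in $L_2$, and suppose that $A$ maps $L_2$ boundedly into $X$. For each $y\in\mathcal D(T^\dagger)$ and each $\ell$, the $\ell$-step steepest descent method converges to $x^\dagger$ in $X$ if and only if the successive approximations do. In particular, this holds for $X=C(\Omega)$ and every continuous Fredholm or Volterra kernel.*

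*Proof.* If the method terminates, $x^\dagger$ is a finite sum of eigenfunctions with positive eigenvalues, and both sequences converge in $X$.

Otherwise write $x(\tau)-u(\tau)=A\,h_\tau(A)x^\dagger$, where $h_\tau=(e^{-\tau\lambda}-R_\tau)/\lambda$. By (3.2) and Proposition 3.1,
$$|h_\tau(\lambda)|\le\tau\lambda e^{-\tau\lambda}/\theta_*\qquad(\lambda\le\theta_*/2).$$
Also $\int_{\lambda>\theta_*/2}R_\tau^2\,d\xi\le2F(\tau)/\theta_*$, which tends to zero because $F$ is nonincreasing and integrable. By dominated convergence $\|h_\tau(A)x^\dagger\|\to0$, and so $\|x(\tau)-u(\tau)\|_X\to0$.

The same argument with (3.3) gives $\|z_n-u(n\alpha)\|_X\to0$. Since $\|u'(\tau)\|_X\le C\|e^{-\tau A}x^\dagger\|\to0$, each method converges to $x^\dagger$ in $X$ exactly when $u(\tau)$ does. ∎

## 4. Divergence of the Conjugate Gradient Method in the Maximum Norm for General Kernels.

From now on $x_n$ and $x(\tau)$ refer to conjugate gradients without restarts. To allow for boundary conditions, let $X$ consist of the continuous functions on $\Omega$ that vanish on a fixed closed null set, possibly empty. We give $X$ the maximum norm and assume
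$$\mathcal R(T^*)\text{ is a dense subspace of }X.\tag{4.1}$$
Density is necessary if the iterates are to approach every $x\in X$ uniformly. Under (4.1), $T$ is injective, and $T^*:Y\to X$ is bounded by the closed graph theorem. In particular $T$ is a Hilbert–Schmidt operator.

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\varphi_k$. By (4.1) and the singular value expansion of $T^*$, the span of the $\varphi_k$ is dense in $X$. We also assume that the equation has a finite degree of ill-posedness:
$$\sigma_k=k^{-\nu+o(1)}\quad\text{for some }0<\nu<\infty.\tag{4.2}$$

The step lengths of the method depend only on $L_2$ norms. A narrow peak is therefore almost invisible to it, and can be greatly amplified by a step adapted to a more oscillatory component. We must find such pairs of components with no information on the eigenfunctions. This is done by comparing volumes.

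For $j\ge0$ let $H_j$ be the span of $\varphi_k$, $2^j\le k<2^{j+1}$, and let $P_j$ be the orthogonal projection onto $H_j$. Let $\lambda_j^-$ and $\lambda_j^+$ be the least and greatest eigenvalues of $A$ on $H_j$. Put
$$D_j=\max\{\|w\|_\infty:\ w\in H_j,\ \|w\|=1\},$$
$$G_j=\sup\{\|P_jv\|:\ v\in X,\ \|v\|_\infty\le1,\ P_iv=0\text{ for }i<j\}.$$
Then $G_j>0$ and $1\le D_j\le C(\lambda_j^-)^{-1/2}$. By (4.2), there is a constant $c_0$ such that
$$\lambda_j^\pm=2^{-2\nu j+o(j)},\qquad 0\le\log_2D_j\le c_0(j+1).\tag{4.3}$$

**Proposition 4.1.** *Under (4.1), for all $J\ge0$,*
$$\sum_{j=0}^J2^{j-J}\log_2\bigl(D_jG_j2^{-j/2}\bigr)\ge-C .$$

*Proof.* Let $n=2^{J+1}-1$ and $\Phi=(\varphi_1,\dots,\varphi_n)$. The convex set
$$Z_J=\Bigl\{\int v\Phi\,dt:\ v\in X,\ \|v\|_\infty\le1\Bigr\}\subset\mathbb R^n$$
has support function $b\mapsto\int|b\cdot\Phi|\,dt$. Write $\Delta=\det(\Phi(t_1),\dots,\Phi(t_n))$. The volume formula for zonoids [17, Section 5.3] states that
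$$\operatorname{vol}Z_J=\frac{2^n}{n!}\int_{\Omega^n}|\Delta| .$$
By orthonormality $\int_{\Omega^n}\Delta^2=n!$. Hence $\operatorname{vol}Z_J\cdot\max|\Delta|\ge1$.

Divide the rows of the determinant belonging to $H_j$ by $2^{J-j+1}D_j$. Since $\sum_{\varphi_k\in H_j}\varphi_k(t)^2\le D_j^2$, every column then has length at most one. Hadamard's inequality gives
$$\max|\Delta|\le\prod_{j\le J}\bigl(2^{J-j+1}D_j\bigr)^{2^j}.$$

The set $Z_j$ projects onto $Z_{j-1}$. If two functions give points in the same fibre, half their difference is admissible in the definition of $G_j$. Each fibre therefore lies in a ball of radius $2G_j$ in $\mathbb R^{2^j}$. The unit ball of $\mathbb R^m$ has volume at most $(C/\sqrt m)^m$, so by Fubini's theorem
$$\operatorname{vol}Z_J\le\prod_{j\le J}\bigl(CG_j2^{-j/2}\bigr)^{2^j}.$$
Multiply the last two estimates, take logarithms and divide by $2^J$. Since $\sum_{j\le J}(J-j+1)2^{j-J}\le4$, the proposition follows. ∎

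For $h\ne0$ let $\vartheta(h)=\|A^{3/2}h\|^2/\|Ah\|^2$. The first iterate for the data $Th$ is $Ah/\vartheta(h)$.

**Proposition 4.2.** *Under (4.1) and (4.2) there is a sequence of functions $h\in X$ such that $\|h\|_\infty\le2$, the greatest eigenvalue of $A$ occurring in $h$ tends to zero, and $\|Ah\|_\infty/\vartheta(h)\to\infty$.*

*Proof.* Choose $0<\varepsilon<1$ with $c_0\varepsilon<1/8$ and $12\nu\varepsilon<1$, and put $i(j)=\lfloor(1-\varepsilon)j\rfloor$. We claim that
$$G_jD_{i(j)}\ge2^{j/4}\quad\text{for infinitely many }j.\tag{4.4}$$
Suppose not, and put $a_j=\log_2D_j$ and $b_j=a_j-a_{i(j)}-j/4$. Proposition 4.1 then gives $\sum_{j\le J}2^{j-J}b_j\ge-C$ for all $J$. Summing over $J\le M$ gives
$$\sum_{j\le M}(2-2^{j-M})b_j\ge-C(M+1).$$
Since $|b_j|\le C(j+1)$, it follows that $\sum_{j\le M}b_j\ge-C(M+1)$. On the other hand, as $j$ runs from $0$ to $M$, $i(j)$ takes every value from $0$ to $i(M)$. Since $a_j\ge0$,
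$$\sum_{j\le M}b_j\le\sum_{i(M)<j\le M}a_j-\frac{M^2}8\le\Bigl(c_0\varepsilon-\frac18\Bigr)M^2+O(M).$$
This contradiction proves (4.4).

Let $j$ be large and satisfy (4.4), and write $i=i(j)$. Choose $v$ as in the definition of $G_j$, with $\|P_jv\|\ge G_j/2$. Let $w_0$ maximize $\|Aw_0\|_\infty$ among the unit vectors of $H_i$, and call the maximum $B$. Every unit vector of $H_i$ is the image under $A$ of a vector of $H_i$ of norm at most $1/\lambda_i^-$. Hence $D_i\le B/\lambda_i^-$, and $w=\lambda_i^-w_0/B$ satisfies
$$\|w\|\le1/D_i,\qquad\|w\|_\infty\le1,\qquad\|Aw\|_\infty=\lambda_i^- .$$
For one choice of sign, $h=v\pm w$ has $\|Ah\|_\infty\ge\lambda_i^-$.

The functions $v$ and $w$ lie in orthogonal invariant subspaces of $A$, and $\|Av\|\ge\lambda_j^-G_j/2$. By (4.3) and (4.4),
$$\vartheta(h)\le\lambda_j^++\frac{4(\lambda_i^+)^3}{(\lambda_j^-G_jD_i)^2}\le\lambda_j^+\bigl(1+2^{(6\nu\varepsilon-1/2)j+o(j)}\bigr)\le2\lambda_j^+ .$$
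Thus $\|Ah\|_\infty/\vartheta(h)\ge2^{2\nu\varepsilon j+o(j)}$. Only eigenvalues at most $\lambda_i^+$ occur in $h$. ∎

The iterates depend nonlinearly on the solution, so the uniform boundedness principle does not apply. We use instead the fact that the method disposes of finitely many eigenvalues in finitely many steps.

**Theorem 4.1.** *Assume (4.1) and (4.2). For every $x$ in a dense $G_\delta$ subset of $X$, the conjugate gradient iterates for the exact data $y=Tx$ satisfy*
$$\sup_n\|x_n\|_\infty=\infty .$$

*Proof.* Let $x_*\ne0$ be a finite combination of the $\varphi_k$, involving exactly $m$ distinct eigenvalues $\eta_1,\dots,\eta_m$. Fix $r>0$ and put $x=x_*+rh$, where $h$ runs through the sequence of Proposition 4.2. We show that $\|x_{m+1}\|_\infty\to\infty$ along this sequence.

Eventually $x_*$ and $h$ involve disjoint sets of eigenvalues. The measure $d\rho=\lambda^2d\xi$ of $x$ then splits as $\rho_*+r^2\rho_h$. It has at least $m+1$ points of support, and the mass of $\rho_h$ tends to zero. The zeros $\theta_1<\dots<\theta_{m+1}$ of $R_{m+1}$ are the eigenvalues associated with the Rayleigh quotient
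$$\int\lambda q^2d\rho\Big/\int q^2d\rho,\qquad\deg q\le m .$$
The polynomial $q=\prod(1-\lambda/\eta_l)$ vanishes on the support of $\rho_*$ and tends to $1$ uniformly on that of $\rho_h$. Hence $\theta_1\le(1+o(1))\vartheta(h)$. On the subspace $\deg q\le m-1$, which has codimension one, the form $\int q^2d\rho_*$ is positive definite. The minimax principle therefore gives $\theta_2\ge\min\eta_l-o(1)$.

It follows that $R_{m+1}=(1-\lambda/\theta_1)(1+\lambda S(\lambda))$, where $S$ has degree $m-1$ and bounded coefficients. The function $g=h-Ah/\theta_1$ satisfies $\|g\|_\infty\to\infty$. The eigenvalues occurring in $g$ tend to zero, so
$$\|AS(A)g\|_\infty\le C\|TS(A)g\|\le C\|A^{1/2}g\|=o(\|g\|_\infty).$$
Let $\Pi$ be the orthogonal projection whose null space is the sum of the eigenspaces of $\eta_1,\dots,\eta_m$. It is a fixed bounded operator on $X$, and
$$\Pi(x-x_{m+1})=r\bigl(g+AS(A)g\bigr).$$
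This proves $\|x_{m+1}\|_\infty\to\infty$.

Near each such $x$, the coefficients of $R_{m+1}$ solve a nonsingular linear system whose entries are moments of $\xi$. Thus $x_{m+1}\in X$ depends continuously on $x\in X$ there. The functions $x_*$ are dense and $r$ is arbitrary. Hence, for every $M$, the set $\{x:\sup_n\|x_n\|_\infty>M\}$ has dense interior. Baire's theorem completes the proof. ∎

**Remark 4.1.** The discrepancy principle stops at the first $n$ with $\|y^\delta-Tx_n\|\le b\delta$, where $b>1$ is fixed and $\|y^\delta-y\|\le\delta$. For the solutions in Theorem 4.1, $f_n$ decreases strictly to zero. The admissible choice $y^\delta=y$, $\delta=\sqrt{f_n}/b$ returns $x_n$. So under (4.1) and (4.2) the stopped method is never a regularization method in the maximum norm.

**Remark 4.2.** Some restriction such as (4.2) is needed. Let $\varphi_k$ be the Franklin system, an orthonormal Schauder basis of $C[0,1]$ with $\|\varphi_k\|_\infty=O(\sqrt k)$ [14]. Take the kernel $\sum e^{-k^2}\varphi_k(s)\varphi_k(t)$, and put $\lambda_k=e^{-2k^2}$. Let $x^\dagger=\sum c_k\varphi_k$ be continuous, let $\lambda_m>1/\tau\ge\lambda_{m+1}$, and write $r_k=R_\tau(\lambda_k)$. By (2.4),
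$$\sum\lambda_kr_k^2c_k^2\le\lambda_m\bigl(c_m^2+O(e^{-2m})\bigr).$$
Hence $|r_kc_k|=O(e^{-m})$ for $k<m$, and $|r_mc_m|\le|c_m|+O(e^{-m})$. By (2.2), $0\le1-r_k\le\lambda_k/\lambda_{m+1}$ for $k>m$. Since $\|c_k\varphi_k\|_\infty\to0$, the difference between $x(\tau)$ and the $m$-th partial sum tends to zero uniformly. For this kernel the method converges uniformly for every continuous solution.

## 5. The Exact Loss of Smoothness for Convolution and Volterra Equations, and Its Effect on Stopping Rules.

Theorem 4.1 leaves open whether smoother solutions, or a better choice among the iterates, would restore convergence. We answer both questions for a model class. Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ and $\nu>0$, and let $T$ be a convolution on $L_2(\Omega)$ with
$$Ae^{ik\cdot t}=|k|^{-2\nu}e^{ik\cdot t}\quad(k\in\mathbb Z^d\setminus\{0\}),\qquad A1=0.\tag{5.1}$$
This includes the periodic Abel operators and Riesz potentials. We fix $a>0$ and $2<p\le\infty$, and write
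$$\kappa=d\Bigl(\frac12-\frac1p\Bigr),\qquad N=\tau^{1/(2\nu)} .$$

Let $\chi$ be smooth and radial, with $0\le\chi\le1$, $\chi(\eta)=1$ for $|\eta|\le1$, and $\chi(\eta)=0$ for $|\eta|\ge2$. For $l\ge0$ let $\Delta_l$ be the Fourier multiplier $\chi(2^{-l}k)-\chi(2^{1-l}k)$. The Hölder–Zygmund class $\mathcal C^a$ consists of the functions of mean zero with $\|\Delta_lx\|_\infty=O(2^{-la})$. For nonintegral $a$ this is the usual Hölder condition.

We use three classical inequalities.

* *Nikolskii's inequality.* If $g$ has frequencies $|k|\le M$, where $M\ge1$, then $\|g\|_p\le CM^\kappa\|g\|$.
* *The multiplier inequality.* The multiplier $\phi(2^{-l}k)$ increases $\|\Delta_lx\|_\infty$ by a factor at most $C$ times the $C^{d+1}$ norm of $\phi$ on $\frac14\le|\eta|\le4$.
* *Markov's inequality.* If $\deg P\le n$ and $I$ is an interval, then $\max_I|P'|\le2n^2|I|^{-1}\max_I|P|$.

If a solution satisfies $\|\Delta_lx^\dagger\|\le C2^{-la}$, then dyadic summation and (2.4) give $\xi([0,1/\tau])\le CN^{-2a}$ and
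$$F(\tau)\le\int\lambda e^{-\tau\lambda}d\xi\le CN^{-2\nu-2a}.\tag{5.2}$$
By (2.2) it follows that
$$\|x(\tau)-x^\dagger\|^2\le\xi([0,1/\tau])+\tau F(\tau)\le CN^{-2a}.\tag{5.3}$$

**Proposition 5.1.** *If $x^\dagger\in\mathcal C^a$ and $y=Tx^\dagger$, then*
$$\|z_n-x^\dagger\|_\infty=O(n^{-a/(2\nu)}),\qquad\|x(\tau)-x^\dagger\|_p=o(N^{\kappa-a}).$$

*Proof.* Apart from finitely many $l$, the function $\phi(\eta)=(1-\alpha|2^l\eta|^{-2\nu})^n$ has $C^{d+1}$ norm at most $C\exp(-cn2^{-2\nu l})$ on the annulus. The exceptional $l$ involve finitely many frequencies, on which the error decays geometrically. The multiplier inequality and summation over $l$ give the first estimate.

Put $e=x^\dagger-x(\tau)$ and fix $\varepsilon>0$. The sum of the $\Delta_le$ with $2^l\le\varepsilon N$ has $L_2$ norm at most $(2\varepsilon N)^\nu\|Te\|$. By (5.2) and Nikolskii's inequality, its $L_p$ norm is at most $C\varepsilon^{\nu+\kappa}N^{\kappa-a}$.

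For $2^l>\varepsilon N$, (2.2) and Cauchy's estimates bound the $C^{d+1}$ norm of $R_\tau(|2^l\eta|^{-2\nu})$ by a constant $C_\varepsilon$. These terms contribute at most $C_\varepsilon N^{-a}$ in total. Since $\kappa>0$, we obtain $\limsup N^{a-\kappa}\|e\|_p\le C\varepsilon^{\nu+\kappa}$, and $\varepsilon$ is arbitrary. ∎

We now construct a solution made of alternating waves and peaks. For $j\ge1$ let $N_j=3^{j^3}$ and
$$b_j(t)=\cos(N_jt_1)\quad(j\text{ even}),\qquad b_j(t)=N_j^{-d}\sum_{\substack{N_j\le|k|\le2N_j\\ k_1\text{ odd}}}e^{ik\cdot t}\quad(j\text{ odd}).$$
These functions are real and uniformly bounded, so
$$x^\dagger=\sum_{j\ge1}N_j^{-a}b_j\tag{5.4}$$
belongs to $\mathcal C^a$. For use with noisy data we also consider
$$\tilde x=x^\dagger+N_{j_0}^{d/2-a}b_{j_0},\qquad j_0\text{ odd}.\tag{5.5}$$

**Proposition 5.2.** *Let $x^\dagger$ be given by (5.4), and let $x(\tau)$ be the conjugate gradient path for the data $Tx^\dagger$ or $T\tilde x$. As $\tau\to\infty$, uniformly in $j_0$,*
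$$\deg R_\tau\le N^{o(1)},\qquad\|x(\tau)-x^\dagger\|_p\ge N^{\kappa-a-o(1)} .$$

*Proof.* Put $\gamma=4^{-\nu}$, $\Lambda_j=N_j^{-2\nu}$ and $I_j=[\gamma\Lambda_j,\Lambda_j]$. Let $\xi$ be the spectral measure of $x^\dagger$ or $\tilde x$, according to the data. It is carried by the disjoint intervals $I_j$, and $\xi(I_j)\le CN_j^{-2a}$ for all $j$. Moreover,
$$\xi(\{\Lambda_j\})=\tfrac12N_j^{-2a}\quad(j\text{ even}),\qquad\xi(I_j)\le CN_j^{-2a-d}\quad(j\text{ odd},\ j\ne j_0).$$
In particular (5.2) holds uniformly in $j_0$. Write $R=R_\tau$ and $n=\deg R$. Let $J$ be the least even index with $|R(\Lambda_J)|\ge\frac12$; it exists because $R(0)=1$.

*Step 1: the size of $J$.* We have
$$\tfrac18N_J^{-2\nu-2a}\le\int R^2d\mu\le F(\tau)\le f_{n-1}.\tag{5.6}$$
With (5.2) this gives $N\le CN_J$, so $J\to\infty$. Since $|R(\Lambda_{J-2})|<\frac12$, (2.2) gives $N\ge cN_{J-2}$. Hence
$$N_j=N^{1+o(1)}\quad\text{whenever }j/J\to1.\tag{5.7}$$

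*Step 2: the degree.* Let $D=\lceil C_1J^3\rceil$, with $C_1$ a large constant, and put
$$P(\lambda)=\prod_{i=1}^J(1-\lambda/\Lambda_i)^{D^{J+1-i}} .$$
Let $\lambda\in I_i$ with $i\le J$. The factors preceding the $i$-th have modulus at most one. The $i$-th is at most $\exp(-\gamma D^{J+1-i})$. The later factors have a product of modulus at most $\Lambda_J^{-2D^{J-i}}$. If $C_1$ is large enough, then
$$|P(\lambda)|\le e^{-\gamma D/2}\le N_{J+1}^{-\nu-a}.$$
On $I_i$ with $i>J$ we have $|P|\le1$. Thus $\int P^2d\mu\le CN_{J+1}^{-2\nu-2a}$, which for large $J$ is less than $f_{n-1}$, by (5.6). The minimizing property of $f_{n-1}$ forces
$$n\le\deg P\le2D^J=e^{O(J\log J)}=N^{o(1)} .\tag{5.8}$$

*Step 3: the zeros.* For $i\ge J/2$ let $U_i=(\Lambda_{i+1},\gamma\Lambda_{i-1})$. This interval consists of $I_i$ and its two adjacent gaps. Let $\lambda\in I_i$, and consider the product $|R(\lambda)|=\prod|1-\lambda/\theta|$. Each zero to the left of $U_i$ contributes a factor at least one. Since $\Lambda_i/\Lambda_{i-1}\le e^{-cJ^2}$, (5.8) shows that the zeros to the right of $U_i$ together contribute at least $\frac12$. By the choice of $J$, each $U_i$ with $i$ even and $J/2\le i<J$ must therefore contain a zero. These intervals are disjoint.

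Let $\theta<\theta'$ be consecutive zeros, and put $q=R/[(\lambda-\theta)(\lambda-\theta')]$. Then $Rq\le0$ on $(\theta,\theta')$ and $Rq\ge0$ elsewhere. By Proposition 2.1(c),
$$\int_{\lambda\notin(\theta,\theta')}|Rq|\lambda^2d\xi=\int_{(\theta,\theta')}|Rq|\lambda^2d\xi .\tag{5.9}$$
The left side is positive, because the atoms of $\xi$ accumulate at zero. Hence each gap between successive intervals $I_i$ contains at most one zero.

*Step 4: amplification of a peak.* Choose an odd $j\ne j_0$ with $J^{2/3}\le J-j\le J^{2/3}+4$, and put $W=\max_{I_j}|R|$. We claim that
$$W\ge N^{d/2-o(1)} .\tag{5.10}$$

Suppose first that $I_j$ contains two zeros, and apply (5.9) to a consecutive pair in $I_j$. The atom at $\Lambda_J$ shows that the left side is at least $\frac18(\Lambda_J/\Lambda_j)^2N_J^{-2a}$. On $I_j$, $q$ is a second divided difference of $R$, so Markov's inequality gives $|q|\le Cn^4W\Lambda_j^{-2}$. The right side is therefore at most $Cn^4W^2N_j^{-2a-d}$. Now (5.10) follows from (5.7) and (5.8).

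Otherwise $U_j$ contains at most three zeros. Choose $\lambda\in I_j$ at distance at least $|I_j|/8$ from each of them. Their factors in $|R(\lambda)|$ are bounded below by a positive constant. There are at least $cJ^{2/3}$ even indices $i$ with $(j+J)/2\le i<J$. By Step 3, each supplies a zero whose factor is at least
$$\gamma\Lambda_j/\Lambda_{i-1}-1\ge\exp(cJ^{8/3}).$$
The remaining factors have product at least $\frac12$. Hence $W\ge\exp(cJ^{10/3})$. Since $\log N=O(J^3)$, (5.10) holds again.

*Step 5: the $L_p$ norm.* By Markov's inequality, $R$ has constant sign and modulus at least $W/2$ on a subinterval of $I_j$ of length $|I_j|/(4n^2)$. The corresponding frequencies form a spherical shell of width at least $cN_j/n^2$. This shell contains a cube $k^0+[-H,H]^d$, where $k^0\in\mathbb Z^d$, $k^0_1$ is odd, and $H=N^{1-o(1)}$ is an integer. Consider the modulated Fejér kernel
$$g(t)=e^{ik^0\cdot t}\prod_{r=1}^d\ \sum_{|m|<H}\Bigl(1-\frac{|m|}H\Bigr)e^{imt_r}.\tag{5.11}$$
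It has $\|g\|_1=1$ and $\|g\|_\infty=H^d$, so $\|g\|_{p'}\le H^{d/p}$, where $1/p+1/p'=1$. Its Fourier coefficients are nonnegative, and those with $k_1$ odd have sum at least $H^d/2$.

On the cube, the Fourier coefficients of $x^\dagger-x(\tau)$ equal $N_j^{-a-d}R(|k|^{-2\nu})$ for odd $k_1$, and vanish for even $k_1$. Pairing with $g$ gives
$$\|x^\dagger-x(\tau)\|_p\ge\tfrac14WN_j^{-a-d}H^{d-d/p}\ge N^{\kappa-a-o(1)} .\qquad∎$$

**Theorem 5.1.** *Let $T$ satisfy (5.1), and let $a>0$ and $2<p\le\infty$. The conjugate gradient method with exact data converges in $L_p$ for every solution in $\mathcal C^a$ if and only if*
$$a\ge d\Bigl(\frac12-\frac1p\Bigr).$$
*For the solution (5.4), $\|x(\tau)-x^\dagger\|_p=N^{\kappa-a+o(1)}$ as $\tau\to\infty$. If $a<\kappa$, its iterates satisfy $n^{-r}\|x_n\|_p\to\infty$ for every $r>0$.*

*Proof.* Apply Propositions 5.1 and 5.2. For the last assertion take $\tau=\tau_n$, so that $n=\deg R_\tau\le N^{o(1)}$. ∎

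We turn to noisy data. Let $x^\delta(\tau)$ be the conjugate gradient path for $y^\delta$, and put
$$\mathcal E(\delta)=\sup_{\|y^\delta-Tx^\dagger\|\le\delta}\ \inf_{\tau\ge0}\ \|x^\delta(\tau)-x^\dagger\|_p .$$
This is a lower bound for the worst-case error of every stopping rule, even one that knows $x^\dagger$ and may interpolate between consecutive iterates.

**Theorem 5.2.** *Let $T$ satisfy (5.1), let $2<p\le\infty$, and let $x^\dagger\in\mathcal C^a$ be given by (5.4).*

*(a) If $a<\kappa$, then $\inf_{\delta>0}\mathcal E(\delta)>0$.*

*(b) If $\kappa<\min(a,\nu)$, then*
$$\mathcal E(\delta)=\delta^{\frac{a-\kappa}{a+\nu}+o(1)}\qquad(\delta\to0).$$
*In this case suitably stopped successive approximations have $L_p$ error $O\bigl(\delta^{a/(a+\nu+\kappa)}\bigr)$, and this exponent is strictly larger.*

*Proof.* (a) Take $y^\delta=Tx^\dagger$. The error is continuous in $\tau$ and tends to infinity. It never vanishes, since $\xi$ has infinite support. Its infimum is therefore positive.

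(b) We begin with the lower bound. In (5.5), $\|T(\tilde x-x^\dagger)\|$ is comparable to $N_{j_0}^{-a-\nu}$. Choose the least odd $j_0$ for which this norm is at most $\delta$, and take $y^\delta=T\tilde x$. Then
$$M:=N_{j_0}=\delta^{-1/(a+\nu)+o(1)} .$$
Take $g$ as in (5.11), for a cube in $M\le|k|\le2M$ with $H$ comparable to $M$. Then $|\langle\tilde x-x^\dagger,g\rangle|\ge cM^{d/2-a}$. By (5.3) applied to $\tilde x$,
$$|\langle x^\delta(\tau)-\tilde x,g\rangle|\le CN^{-a}M^{d/2}.$$
Since $\|g\|_{p'}\le CM^{d/p}$, there is a constant $C_2$ such that $\|x^\delta(\tau)-x^\dagger\|_p\ge cM^{\kappa-a}$ whenever $N\ge C_2M$.

Now let $N\le C_2M$, and fix $\varepsilon>0$. By Proposition 5.2 there is $\tau_\varepsilon$, independent of $\delta$, such that for $\tau\ge\tau_\varepsilon$ the error is at least $N^{\kappa-a-\varepsilon}\ge(C_2M)^{\kappa-a-\varepsilon}$. For $\tau\le\tau_\varepsilon$, fix an even $i$ with $\Lambda_i\le1/(2\tau_\varepsilon)$. Then $R_\tau(\Lambda_i)\ge\frac12$, so the error is at least a positive constant independent of $\delta$. Since $\varepsilon$ is arbitrary, the lower bound follows.

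For the upper bound let $y^\delta$ be any admissible data, and take $N=\delta^{-1/(a+\nu)}$ and $e=x^\delta(\tau)-x^\dagger$. By (2.4) and (5.2),
$$\|Te\|\le\delta+\|e^{-\tau TT^*/2}Qy^\delta\|\le2\delta+CN^{-a-\nu}\le C\delta .$$
By Nikolskii's inequality, the terms $\Delta_le$ with $2^l\le2N$ contribute at most $CN^{\kappa+\nu}\delta$ to $\|e\|_p$. For the other terms write
$$e=-R_\tau(A)x^\dagger+q(A)T^*(y^\delta-Tx^\dagger),\qquad q=(1-R_\tau)/\lambda .$$
If $2^l>2N$, (2.2) gives $\|\Delta_le\|\le C(2^{-la}+\tau2^{-l\nu}\delta)$. Multiply by $2^{l\kappa}$ and sum, using $\kappa<\min(a,\nu)$. The result is $\|e\|_p\le CN^{\kappa-a}$, as required.

For successive approximations, the noise in the $l$-th dyadic term has $L_2$ norm at most $C\delta\min(2^{l\nu},n2^{-l\nu})$. With $L=n^{1/(2\nu)}$, Proposition 5.1 and Nikolskii's inequality bound the total $L_p$ error by $C(L^{-a}+\delta L^{\nu+\kappa})$. Choose $L$ comparable to $\delta^{-1/(a+\nu+\kappa)}$. The exponent obtained is the larger one because
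$$a(a+\nu)-(a-\kappa)(a+\nu+\kappa)=\kappa(\nu+\kappa)>0 .\qquad∎$$

For instance, if $d=\nu=a=1$ and $p=\infty$, the two exponents are $1/4$ and $2/5$.

**Corollary 5.1.** *Consider $\int_0^sx(t)\,dt=y(s)$ on $[0,\pi/2]$ with exact data. Let $X$ be the space of continuous functions vanishing at $\pi/2$, as all the iterates do.*

*(a) All the methods of Section 2 converge almost everywhere for every solution in $L_2$.*

*(b) Successive approximations and $\ell$-step steepest descent converge uniformly for every solution in $X$.*

*(c) Conjugate gradients converge uniformly for every solution in $X$ of Hölder exponent $a\in(0,1)$ if and only if $a\ge\frac12$. For each $a<\frac12$ there is such a solution with $\|x_n\|_\infty\to\infty$.*

*Proof.* The eigenfunctions of $A$ are $\cos kt$ with $k$ odd, and the eigenvalues are $k^{-2}$. Extend functions evenly about $0$ and oddly about $\pi/2$. This identifies $A$ with the restriction of (5.1), for $d=\nu=1$, to an invariant subspace containing (5.4). The extension preserves Hölder continuity on $X$. Thus (c) follows from Theorem 5.1.

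The function $u(\tau)$ is the convolution on the line of the extended solution with $N\psi(Nt)$, where $\hat\psi(\eta)=1-\exp(-\eta^{-2})$ and $\hat\psi(0)=1$. The function $\hat\psi$ is smooth, and it and its derivatives are integrable. Hence $|\psi(t)|\le C/(1+t^2)$ and $\int\psi=1$. It follows that $u(\tau)$ converges to the solution at its Lebesgue points, and uniformly if the solution lies in $X$. Theorems 3.1 and 3.2, with the comparisons to $u$ in their proofs, give (a) and (b). ∎

## 6. Bibliographical Comments.

For the theory in the mean we refer to [16], [9] and [5]. Convergence of conjugate gradients in other Hilbert norms defined by the operator is studied in [3] and, for kernel regression, in [2]. Estimates in Hilbert norms give uniform convergence when an embedding into the continuous functions is available. Uniform convergence of linear regularization methods for continuous kernels is treated in [7] and [8]. Theorem 5.1 shows that, for conjugate gradients and the operators (5.1), the number of derivatives spent in the Sobolev embedding cannot be reduced.

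The interpolated conjugate gradient path, the use of $-R'(0)$ as a time, and the exponential bound on the residual appear in Hucker and Reiß [11], who build on an argument of Nemirovskii [16]. The comparison with gradient flow in the prediction norm by Hucker, Reiß and Stark [12] is the closest predecessor of Theorem 3.1. The identities behind (2.3) are a continuous form of the error identities of Hestenes and Stiefel [10]. The passage from square functions to almost everywhere convergence is a classical device in the theory of orthogonal series.

Nagy and Palmer [15] observed that the filter factors of steepest descent behave less erratically than those of conjugate gradients. Theorems 3.2 and 4.1 establish a qualitative difference between the two methods. Eicke, Louis and Plato [4] perturbed data with finitely many singular components to show that individual iterates depend discontinuously on the data. The proof of Theorem 4.1 perturbs at the same points, but within exact data for uniformly bounded solutions. Volume comparisons are an established tool in the study of orthonormal systems and of bases in spaces of continuous functions, notably in the work of Kashin and Szarek.

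We have not classified the kernels that violate (4.2), and Theorem 5.2 concerns deterministic noise only.
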